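# Two Counts per Coordinate: When a Locality-Sensitive Filter Exposes Its Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot federated classifiers such as CapNN summarise each class by a *filter*, which records how many training points lie in each of $m$ random spherical caps. We ask how long a filter can be before it gives away the points themselves. For $n$ independent points with a bounded density on $\mathbb S^{d-1}$, with $d\ge3$ fixed and $m$ proportional to $n$, we determine the entropy of the filter to first order. It is given by a minimum-cut formula, from which we derive the fraction of training points that are exposed. For uniform data there is an all-or-nothing transition at $m=2(d-1)n$, for every fixed sparsity of the hash. Above it, the filter yields $n^{1+o(1)}$ candidates that locate almost every training point to within $O(\log n/n)$. Below it, no region of polynomially small measure computed from the filter holds a constant fraction of the points. For non-uniform data and small caps, the points in regions of low density are exposed first.

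## 1 Introduction

This work concerns what a client discloses in the federated classification scheme of da Cunha et al. [1], which builds on that of Ram and Sinha [2]. The clients share $m$ random caps of the unit sphere. The hash of a point records which caps contain it, and the filter of a class encodes the sum of the hashes of its $n$ points.

A single long hash locates its point very accurately. Unless noise is added, the only protection is therefore the summation. A client who makes the filter longer in order to improve accuracy faces two questions:

1. At which length does the sum stop hiding its summands?
2. Which training points are exposed first?

A rough count suggests an answer. Write $D=d-1$ and let $m$ be proportional to $n$, as it is in the classification guarantee of [1, Lemma 4.7] when the failure probability tends to zero. There are about $n^D$ possible hashes, so an unordered set of $n$ of them has entropy about $(D-1)n\log n$. A coarse histogram of the data predicts every count up to variance $n^{1-1/D}$, so the counts have entropy at most about $\frac m2(1-1/D)\log n$. The two quantities agree at $m=2Dn$.

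The difficulty is to show that the counts really carry this much information. A cap has only $O(1)$ parameters, so the set of points that it contains is far from a random subset.

**Our contributions.** Let the data have law $\mu$, and let $m/(2Dn)\to\lambda$. We prove (Theorem 4.6) that the filter has entropy $(D-1)(\Psi(\lambda)+o(1))\,n\log n$, where

$$\Psi(\lambda)=\inf_{Z\text{ closed}}\big\{\lambda\Pr[\text{the boundary of a random cap meets }Z]+1-\mu(Z)\big\}.$$

At every point of differentiability of $\Psi$, the exposed fraction of the training set is $\Psi(\lambda)-\lambda\Psi'(\lambda)$ (Theorem 4.7). This fraction of the hashes appears on a list of length $n^{1+o(1)}$ computed from the filter, and a list of length $n^{D-\varepsilon}$ can do no better. For uniform data the fraction jumps from $0$ to $1$ at $\lambda=1$, which answers the first question. As the caps shrink, it tends to the mass of the region where the density is below $\lambda$, which answers the second (section 5).

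These results are information-theoretic. They concern filters released without noise, and our decoder is not efficient.

## 2 Related Work

SimHash is due to Charikar [3] and the FlyBloomFilter to Dasgupta et al. [4]. The analyses of filters in [1, 2] concern classification and compatibility with differential privacy. We know of no earlier threshold for exposure by these filters, even up to a constant factor.

**Reconstruction from counts.** Dinur and Nissim [5] showed that accurate subset sums reveal a database. Muthukrishnan and Nikolov [6] determined the noise needed for private halfspace counting when the locations are public and their weights are secret. Here the locations are the secret. Cairney-Leeming, Bombari and Mondelli [7] locate a reconstruction transition in the privacy budget, rather than in the length of a sketch.

**Sketches of point sets.** Amir et al. [8] show that $2nd+1$ generic sums of analytic features determine any $n$ points of $\mathbb R^d$, and that piecewise linear features never do. Their factor two comes from counting dimensions for pairs of datasets, with exact real measurements. Ours comes from the square-root fluctuations of integer counts. Lester and Sørensen [9] study recovery from sorted projections, which are also real-valued. The case of one point is one-bit compressed sensing [10].

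**Pooled data.** Sharp thresholds for counting queries go back to coin weighing [11] and include the pooled data theorem of Scarlett and Cevher [12]. Their random designs place items in pools independently. Niles-Weed and Zadik [13] derive "nothing" from "all" by differentiating an entropy, for channels with a bounded output alphabet. We borrow that idea in Theorem 4.7, together with the monotonicity of entropy increments used by Kaimanovich and Vershik [14].

**Techniques.** The variance $n^{1-1/D}$ is that of jittered sampling in discrepancy theory [15]. We add up information over scales, as in local entropy averages [16]. Our main technical step, Lemma 4.3, uses decoupling by a random subset in the manner of Bourgain and Tzafriri [17]. We also use Maurey's sampling argument [18], and a compactness and density-point argument of the kind used by DeCorte and Pikhurko [19].

## 3 The exposure problem

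### 3.1 Previous Methods

Let $\sigma$ be the uniform probability measure on $\mathbb S=\mathbb S^{d-1}$, with $D=d-1\ge2$. A *cap* is a pair $v=(u,t)\in\mathbb S\times(-1,1)$, and $h(v;x)=\mathbf 1\{\langle u,x\rangle\ge t\}$. Fix a probability measure $\tau$ on $(-1,1)$, and let $V=(V_1,\dots,V_m)$ be independent caps with law $\nu=\sigma\otimes\tau$. The hash of $x$ is $\mathbf h(x)=(h(V_i;x))_{i\le m}$.

SimHash is the case $t=0$, and CapHash* of [1] is the case of a constant $t>0$. CapHash compares a Gaussian projection $\langle g,x\rangle$ with $c$, so $u=g/|g|$ and $t=c/|g|$. It fits the model once the rows with $t\ge1$, whose counts are zero, are discarded.

For training points $X_1,\dots,X_n$, put

$$N=\sum_{j=1}^n\mathbf h(X_j).$$

The cross-entropy filter has entries $\log\frac{N_i+1}{n-N_i+1}$. A FlyBloomFilter on the same hash, with decay $\gamma\in(0,1)$, has entries $\gamma^{N_i}$. Given $n$, both are equivalent to $N$.

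### 3.2 The cut function

Let the $X_j$ be independent of each other and of $V$, with a law $\mu$ that has density $p\le M$ with respect to $\sigma$. The observer knows $\mu,n,V$ and $N$. We fix $d,\mu,\tau$ and let $n\to\infty$ with $m/(2Dn)\to\lambda\in(0,\infty)$. We write $H$ for entropy, $I$ for mutual information, and

$$\Lambda=(D-1)\log n.$$

**Definition 3.1.** For a closed, possibly empty, set $Z\subseteq\mathbb S$, let $\Gamma(Z)=\{(u,t):\langle u,x\rangle=t\text{ for some }x\in Z\}$. Define

$$\Psi(\lambda)=\inf_Z\{\lambda\nu(\Gamma(Z))+1-\mu(Z)\},\qquad \kappa(\lambda)=\Psi(\lambda)-\lambda\Psi'(\lambda),$$

where $\Psi'$ is the right derivative.

The function $\Psi$ is concave, so it is differentiable outside a countable set.

### 3.3 Standard tools

Constants $C,c>0$ may depend on $d,\mu,\tau,\lambda$. Unless indicated otherwise, norms of functions of a cap are in $L^2(\nu)$.

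**(F1)** For $u\sim\sigma$, the variable $\langle u,x\rangle$ has the bounded density $\varphi(t)\propto(1-t^2)^{(D-2)/2}$. Thus a slab of width $r$ has measure at most $Cr$, and $\psi_{x,x'}=h(\cdot;x)-h(\cdot;x')$ satisfies $\int|\psi_{x,x'}|\,d\nu\le C|x-x'|$.

**(F2)** Any $m$ caps produce at most $Cm^D$ distinct hashes [20, section 6.2].

**(F3)** Let $(\chi_{kl})_l$ be a real orthonormal basis of the spherical harmonics of degree $k$, of size $d_k=O(k^{D-1})$. Then $\sum_l\chi_{kl}(x)\chi_{kl}(x')=d_kP_k(\langle x,x'\rangle)$, where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. Averaging over $\{u:\langle u,x\rangle=t\}$ multiplies harmonics of degree $k$ by $P_k(t)$. Moreover,

$$|P_k(\cos\theta)|\le\min\{1,C(k\sin\theta)^{-(D-1)/2}\},\qquad 2-2P_k(\langle x,x'\rangle)\le k^2|x-x'|^2.$$

For the first bound see [21, section 7.32]. The second follows from Markov's inequality $|P_k'|\le k^2$.

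**(F4)** Let $A_j$ be independent positive semidefinite $k\times k$ matrices with $\|A_j\|\le b$ and $\|\mathbb E\sum A_j\|\le\gamma b$. Then $\Pr[\|\sum A_j\|\ge sb]\le k(e\gamma/s)^s$ for $s\ge e\gamma$ [22].

## 4 Theoretical results

We first bound the entropy from above. We then show that each spatial scale supplies its share of that bound, and finally pass from the entropy to individual points.

### 4.1 Every cut bounds the entropy

For a closed set $Z$, let $Y_j=X_j$ if $X_j\notin Z$, and $Y_j=*$ otherwise. Thus $Y=(Y_1,\dots,Y_n)$ reveals exactly the points outside $Z$.

**Lemma 4.1.** *For every closed $Z$,*

$$H(N\mid Y,V)\le n\Lambda\big(\lambda\nu(\Gamma(Z))+o(1)\big),\tag{1}$$

$$H(N\mid V)\le H(N\mid Y,V)+n\Lambda(1-\mu(Z))+O(n).\tag{2}$$

*Proof.* Let $N^Z$ be the sum of the hashes of the points in $Z$. Partition $Z$ into $O(n)$ cells of diameter at most $\rho=n^{-1/D}$. The histogram of the data on these cells has entropy $O(n)$.

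Given the histogram and $V_i=(u,t)$, the count $N_i^Z$ is distributed as a sum of independent indicators. Only cells contained in the slab $|\langle u,x\rangle-t|\le\rho$ contribute variance. By (F1), the expected variance is at most $Cn\rho$, and it is zero if the slab misses $Z$. Since $Z$ is compact, the probability that the slab meets $Z$ tends to $\nu(\Gamma(Z))$. An integer variable of variance $s$ has entropy at most $\frac12\log(1+s)+C$. Hence

$$H(N\mid Y,V)\le H(N^Z\mid V)\le O(n)+\tfrac m2\big(\nu(\Gamma(Z))+o(1)\big)\log(n\rho),$$

which is (1).

Let $\mathcal M$ be the multiset of hashes of the $n'$ points outside $Z$. Given $V$ and $n'$, it takes at most $(Cn^D)^{n'}/n'!\le e^{n'\Lambda+O(n)}$ values, by (F2). Also $H(N\mid\mathcal M,V)=H(N^Z\mid n',V)=H(N\mid Y,V)$. The chain rule gives (2). ∎

### 4.2 A single scale

Fix $\delta\in(0,1/4)$, an integer $L\ge3$ and a pole $x_\circ\in\mathbb S$. Let $r=r_n$ satisfy

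$$n^{-1+\delta}\le r\le n^{-1/D-\delta}.\tag{3}$$

Choose a set $\mathcal W\subset\mathbb S$ of $q=\lceil cL^D\rceil$ points, within distance $r$ of $x_\circ$ and at mutual distances at least $r/L$.

Let $R_1,\dots,R_n\in SO(d)$ be i.i.d., with density at most $M$ with respect to Haar measure. Suppose that the law of $R_1x_\circ$ tends to $\mu$ in total variation. The rotation $R_j$ is the coarse position of the $j$-th point, and an element of $\mathcal W$ is its next digit. Since the sequence $r_n$ is arbitrary, the estimates below are uniform over (3).

For two digit vectors $w,w'\in\mathcal W^n$, define the functions of a cap

$$\psi_j=\psi_{R_jw_j,R_jw'_j},\qquad S=S_{w,w'}=\sum_j\psi_j,\qquad Q=Q_{w,w'}=\sum_j|\psi_j|.$$

When $w$ is replaced by $w'$, the number of points that cross the boundary of the cap is $Q$, and the count drops by $S$. Our first lemma shows that the $\psi_j$ overlap little once their low frequencies are removed.

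**Lemma 4.2.** *Let $K=\lfloor n^{1/D}/\log n\rfloor$. There is a deterministic real subspace $\mathcal E\subset L^2(\nu)$ of dimension $O(K^D)$ with the following properties. Write $\bar\psi$ for the projection of $\psi$ onto $\mathcal E$, and $\tilde\psi=\psi-\bar\psi$.*

*(a) $\|\psi_j\|^2\le Cr$ and $\|\bar\psi_j\|^2\le CKr^2$.*

*(b) For large $n$ and all fixed $w,w',G$, we have $\mathbb E|\langle G,\tilde\psi_j\rangle|^2\le n^{-\delta/2}(r/n)\|G\|^2$.*

*(c) There are constants $C_0$ and $C_1=C_1(\delta,L)$ such that, with probability $1-o(1)$, for all $w,w'$ and $G$,*

$$\sup_vQ(v)\le C_0nr,\qquad \sum_j|\langle G,\tilde\psi_j\rangle|^2\le C_1r\|G\|^2.$$

*Proof.* Put $c_k(t)=\int_t^1P_k\varphi$ and $e_{kl}(u,t)=c_k(t)\chi_{kl}(u)$. The $e_{kl}$ are orthogonal, and (F3) gives

$$\psi_{x,x'}=\sum_{k\ge1}\sum_l\big(\chi_{kl}(x)-\chi_{kl}(x')\big)e_{kl}.$$

The Gegenbauer differential equation gives $c_k(t)=C(1-t^2)^{D/2}P^+_{k-1}(t)$, where $P^+$ denotes the polynomials of the sphere of dimension $D+2$. By (F3), $\|e_{kl}\|^2\le Ck^{-D-1}$. Hence the degree-$k$ part of $\psi_j$ has squared norm at most $C\min\{k^{-2},r^2\}$. Taking $\mathcal E=\operatorname{span}\{e_{kl}:k\le K\}$ gives (a).

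For (b), pass to Haar measure at the cost of a factor $M$. Then (F3) and Bessel's inequality give

$$\mathbb E|\langle G,\tilde\psi_j\rangle|^2\le M\sum_{k>K}\big(2-2P_k(\langle w_j,w_j'\rangle)\big)\sum_l|\langle G,e_{kl}\rangle|^2\le Cr^2K^{1-D}\|G\|^2.$$

By (3), $CnrK^{1-D}\le n^{-\delta/2}$ for large $n$.

For (c), note that $\psi_j(u,t)\ne0$ implies $|\langle u,R_jx_\circ\rangle-t|\le r$. Take an $r$-net of caps, of size $n^{O(1)}$. For each of its members, the number of $j$ with $|\langle u,R_jx_\circ\rangle-t|\le3r$ is binomial with mean at most $Cnr$. As $nr\ge n^\delta$, Chernoff's inequality and a union bound give the estimate on $Q$.

Next, fix one pair of digits and use it for every $j$. The parts of the $\tilde\psi_j$ of degree above $n^2$ have total squared norm at most $C/n\le r$. The remaining parts lie in dimension $O(n^{2D})$. Apply (F4) to their outer products, with $b=Cr$, $\gamma=n^{-\delta/2}$ and $s=(4D+2)/\delta$. The failure probability is $O(1/n)$. Summing the resulting bound over the $q^2$ pairs of digits covers all $w,w'$. ∎

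The next lemma replaces the independence available in coin weighing. However the digits are chosen, the characteristic function of $S$ obeys essentially the bound that it would obey if the crossings had independent random signs.

**Lemma 4.3.** *Fix $B\ge1$, and let $\mathcal F$ be a deterministic family of at most $e^n$ functions with $0\le f\le B$. With probability $1-o(1)$, for all $w,w'\in\mathcal W^n$, $f\in\mathcal F$ and $|\theta|\le B/\sqrt{nr}$,*

$$\Big|\int fe^{\mathrm i\theta S}\,d\nu\Big|\le\int fe^{-\theta^2Q/2}\,d\nu+\frac14.$$

*Proof.* For $s\in[0,1]$, put

$$z_j=\cos(\theta\psi_j)+\mathrm is\sin(\theta\psi_j),\qquad b=(1-s)\sin\theta\sum_j\bar\psi_j,\qquad\Phi(s)=\int fe^{\mathrm ib}\prod_jz_j\,d\nu.$$

Then $\Phi(1)=\int fe^{\mathrm i\theta S}\,d\nu$, and for large $n$ we have $|\Phi(0)|\le\int f(\cos\theta)^Q\,d\nu\le\int fe^{-\theta^2Q/2}\,d\nu$. It suffices to prove $|\Phi'|\le1/4$.

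Since $\psi_j\in\{0,\pm1\}$, we have $\sin(\theta\psi_j)=\psi_j\sin\theta$, and so

$$\Phi'(s)=\mathrm i\sin\theta\sum_j\int fe^{\mathrm ib}\big(\tilde\psi_j+(1-z_j)\bar\psi_j\big)\prod_{l\ne j}z_l\,d\nu.$$

Here $|z_l|\le1$ and $|1-z_j|\le|\theta\psi_j|$. By Lemma 4.2(a), the terms with $\bar\psi_j$ contribute at most $B\theta^2\sum_j\|\psi_j\|\|\bar\psi_j\|\le CB^3\sqrt{Kr}=o(1)$.

Let $J$ be a uniformly random subset of $[n]$. Then

$$\mathbb E_J\Big[\mathbf 1\{j\in J\}\prod_{l\notin J}(2z_l-1)\Big]=\frac12\prod_{l\ne j}z_l.$$

The rest of $\Phi'(s)$ therefore equals

$$2\mathrm i\sin\theta\;\mathbb E_J\sum_{j\in J}\langle G,\tilde\psi_j\rangle,\qquad G=fe^{\mathrm ib}\prod_{l\notin J}(2z_l-1).\tag{4}$$

We have $|2z_l-1|^2\le5-4\cos(\theta\psi_l)\le1+2\theta^2|\psi_l|$. On the event of Lemma 4.2(c), this gives $|G|\le B':=Be^{C_0B^2}$.

Now regard $b$ as a free parameter in the ball of radius $n$ of $\mathcal E$. Each $z_l$ equals $1$, $z$ or $\bar z$, according to the value of $\psi_l$, where $z=\cos\theta+\mathrm is\sin\theta$. Round $b$ and $z$ to deterministic $n^{-3}$-nets of their ranges. On the same event, this changes $G$ by $O(n^{-2})$ in norm, and the sum in (4) by $O(1/n)$. Since $K^D\log n=O(n)$, there are now $e^{O(n)}$ choices of $(w,w',f,J,b,z)$.

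Fix one choice, and set $G$ to zero wherever $|G|>B'$. This function depends only on $(R_l)_{l\notin J}$. For a small constant $\varepsilon>0$, call $j\in J$ *exceptional* if $|\langle G,\tilde\psi_j\rangle|>\varepsilon\sqrt{r/n}$. Given $(R_l)_{l\notin J}$, these events are independent. By Lemma 4.2(b), each has probability at most $(B'/\varepsilon)^2n^{-\delta/2}$. The probability of more than $\varepsilon^2n$ exceptional indices is thus at most

$$2^n\big((B'/\varepsilon)^2n^{-\delta/2}\big)^{\varepsilon^2n}=e^{-\Omega(n\log n)}.$$

With probability $1-o(1)$, this happens for none of the choices. Applying Cauchy–Schwarz and Lemma 4.2(c) to the exceptional indices, we obtain

$$\Big|\sum_{j\in J}\langle G,\tilde\psi_j\rangle\Big|\le\varepsilon\sqrt{nr}\,\big(1+B'\sqrt{C_1}\big).$$

Hence (4) has modulus at most $2B\varepsilon(1+B'\sqrt{C_1})+o(1)$, which is below $1/8$ for small $\varepsilon$. ∎

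We also need $Q$ to be large on enough caps, and this is where the cut function enters. Given $\eta>0$, say that a rotation $R$ *avoids* a set $A$ of caps if, for some distinct $x,x'\in\mathcal W$,

$$\int_A|\psi_{Rx,Rx'}|\,d\nu\le\eta|x-x'|.$$

**Lemma 4.4.** *There is $\eta\in(0,1)$, depending on $\delta$ but not on $L$, such that for large $n$ and every Borel set $A$ of caps,*

$$\Pr[R_1\text{ avoids }A]\le1-\Psi(\lambda)+\lambda\nu(A^c)+\delta.$$

*Proof.* Let $\mathcal RG(x)$ be the mean of $G(u,t)$ when $t\sim\tau$ and $u$ is uniform on $\{\langle u,x\rangle=t\}$. On degree $k$, this operator has norm at most $(\int P_k^2\,d\tau)^{1/2}$, which tends to zero by (F3). So $\mathcal R:L^2(\nu)\to L^2(\sigma)$ is compact.

*Step 1.* We claim that, for some $\beta>0$ and all $A$,

$$\mu\{\mathcal R\mathbf 1_A\le\beta\}\le1-\Psi(\lambda)+\lambda\nu(A^c)+\delta/2.\tag{5}$$

Otherwise, take counterexamples $A_i$ with $\beta_i\to0$. Along a subsequence, $\mathbf 1_{A_i}$ converges weakly to some $G$ with $0\le G\le1$, and $\mathcal R\mathbf 1_{A_i}\to\mathcal RG$ in norm. Put $Z_0=\{\mathcal RG=0\}$ and $A_0=\{G>0\}$. Then $\mu(Z_0)\ge\limsup\mu\{\mathcal R\mathbf 1_{A_i}\le\beta_i\}$ and $\nu(A_0)\ge\lim\nu(A_i)$, so

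$$\mu(Z_0)\ge1-\Psi(\lambda)+\lambda\nu(A_0^c)+\delta/2.\tag{6}$$

Let $A_{0,t}$ be the section of $A_0$ at height $t$. For $\tau$-almost every $t$, the set $Z_0\times A_{0,t}$ is null for the invariant measure on pairs with inner product $t$.

For such $t$, no density point $x$ of $Z_0$ has inner product $t$ with a density point $u$ of $A_{0,t}$. Indeed, let $g$ be Haar-uniform within distance $\varepsilon$ of the identity. Then $gx$ and $gu$ have densities at most $C\varepsilon^{-D}$ on the $\varepsilon$-balls around $x$ and $u$. Hence $(gx,gu)\in Z_0\times A_{0,t}$ with probability tending to one as $\varepsilon\to0$, which is impossible for a null set.

Every closed set $Z$ of density points of $Z_0$ therefore has $\nu(\Gamma(Z))\le\nu(A_0^c)$. By the definition of $\Psi$, it has $\mu(Z)\le1-\Psi(\lambda)+\lambda\nu(A_0^c)$. Inner regularity contradicts (6).

*Step 2.* By (5) and the assumptions on $R_1$, it remains to show that, for Haar-random $R$,

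$$\sup_A\Pr[R\text{ avoids }A\text{ and }\mathcal R\mathbf 1_A(Rx_\circ)>\beta]\to0.$$

As $q$ is fixed, we may treat one pair $x\ne x'$ at a time. Both points tend to $x_\circ$. Passing to a subsequence, we may assume that $(x-x')/|x-x'|\to\xi$, a unit vector orthogonal to $x_\circ$.

Fix $t$, and consider the measures

$$d\omega_n^t(u)=\frac{|\psi_{x,x'}(u,t)|}{|x-x'|}\,d\sigma(u).$$

Their masses are uniformly bounded by (F1). The cap $(u,t)$ separates the two points when $\langle u,x\rangle-t$ lies between $0$ and $\langle u,x-x'\rangle$. Integrating first in the coordinate $\langle u,x\rangle$, we see that $\omega_n^t$ converges weakly to a measure $\omega^t$. This limit has density $\varphi(t)|\langle u,\xi\rangle|$ with respect to the uniform law on $\{\langle u,x_\circ\rangle=t\}$.

Put $\Delta=\omega_n^t-\omega^t$. For a bounded function $G$ on $\mathbb S$ with harmonic components $G_k$,

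$$\mathbb E_R\Big|\int G(Ru)\,d\Delta(u)\Big|^2=\sum_k\|G_k\|_{L^2(\sigma)}^2\iint P_k(\langle u,u'\rangle)\,d\Delta(u)\,d\Delta(u').$$

The double integrals tend to zero uniformly in $k$. For bounded $k$, this is weak convergence. For large $k$, the polynomial $P_k$ is uniformly small outside the closed set $\{|\langle u,u'\rangle|\ge1-\varepsilon\}$. The upper limit of the $(\omega_n^t+\omega^t)^{\otimes2}$-mass of that set vanishes with $\varepsilon$, because $\omega^t$ has no atoms when $D\ge2$.

By dominated convergence in $t$, we conclude that

$$\frac1{|x-x'|}\int_A|\psi_{Rx,Rx'}|\,d\nu-\iint\mathbf 1_A(Ru,t)\,d\omega^t(u)\,d\tau(t)\longrightarrow0$$

in probability, uniformly in $A$. The weight $\varphi(t)|\langle u,\xi\rangle|$ is almost surely positive, and its law does not depend on $\xi$. Choose $\eta$ so that its integral over every event of probability at least $\beta$ is at least $2\eta$. The second term above is then at least $2\eta$ whenever $\mathcal R\mathbf 1_A(Rx_\circ)>\beta$. ∎

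We can now bound the number of digit vectors whose counts resemble the true ones. Put $a^2=nr/L$, the order of the variance that the later digits will contribute. Constants $C_\delta$ do not depend on $L$.

**Lemma 4.5.** *Let $W\in\mathcal W^n$ be random, with $(R_1,\dots,R_n,W)$ independent of $V$, and set*

$$\Sigma=\sum_{w'\in\mathcal W^n}\exp\Big(-\frac1{2a^2}\sum_{i=1}^mS_{W,w'}(V_i)^2\Big).$$

*For large $n$,*

$$\mathbb E\log\Sigma\le n\big[(1-\Psi(\lambda)+3\delta)D\log L+\log\log L+C_\delta\big].$$

*Proof.* Since $1\le\Sigma\le q^n$, it suffices to prove such a bound with probability $1-o(1)$. Assume the event of Lemma 4.2(c).

*Step 1: approximating $Q$.* Keep each term $|\psi_j|$ independently with probability $\rho=\log n/(nr)$, and divide the sum of the kept terms by $\rho$. The expected number of terms is $\log n/r$. The expected squared $L^2$ error is at most $C_0(nr)^2/\log n$. In some outcome, both quantities are at most three times these bounds.

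Round the points that define the kept terms to a fixed $n^{-2}$-net of $\mathbb S$, and truncate the result at $C_0nr$. By (F1), this gives a function $\hat Q$ with

$$\int|Q-\hat Q|\,d\nu=o(a^2).\tag{7}$$

It belongs to a deterministic family of size $\exp(O(r^{-1}\log^2n))=e^{o(n)}$, each of whose members takes $O(n)$ values. To each member associate $f=(1+\hat Q/a^2)^{1/2}$, so that $1\le f\le\sqrt{1+C_0L}$.

*Step 2: uniform estimates.* Apply Hoeffding's inequality, Lemma 4.4 and a union bound over the family. With probability $1-o(1)$, for all $\hat Q$ and all real $s$,

$$\sum_i\log f(V_i)\ge m\int\log f\,d\nu-m,\tag{8}$$

$$\#\{j:R_j\text{ avoids }\{\hat Q<s\}\}\le n\big(1-\Psi(\lambda)+\lambda\nu\{\hat Q\ge s\}+2\delta\big).\tag{9}$$

For a standard Gaussian $\zeta$, we have $e^{-S^2/2a^2}=\mathbb Ee^{\mathrm i\zeta S/a}$. Apply Lemma 4.3 with $\theta=\zeta/a$, choosing $B\ge\sqrt{1+C_0L}$ so large that $\sqrt{1+C_0L}\,\Pr[|\zeta|\sqrt L>B]\le1/4$. With (7), this gives, for every $w,w'$ and the associated $f$,

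$$\int fe^{-S^2/2a^2}\,d\nu\le\int\Big(\frac{1+\hat Q/a^2}{1+Q/a^2}\Big)^{1/2}d\nu+\frac12\le2.\tag{10}$$

*Step 3: displacements force crossings.* Put $y_j=L|w_j-w_j'|/r\le2L$ and $\gamma=\delta\eta/2$. For $y\in[1,2L]$, let $A=\{\hat Q<\gamma a^2y\}$. By (7), $\int_AQ\,d\nu\le\delta\eta a^2y$.

If $y_j\ge y$ and $R_j$ does not avoid $A$, then index $j$ contributes more than $\eta a^2y/n$ to this integral. There are at most $\delta n$ such indices. By (9),

$$\#\{j:y_j\ge y\}\le n\big(1-\Psi(\lambda)+3\delta+\lambda\nu\{\hat Q\ge\gamma a^2y\}\big).$$

Integrate against $D\,dy/y$ over $[1,2L]$. Since $\log_+(\hat Q/\gamma a^2)\le2\log f+\log(1/\gamma)$ and $2D\lambda n=m+o(n)$, we get

$$D\sum_j\log_+y_j\le n(1-\Psi(\lambda)+3\delta)D\log L+m\int\log f\,d\nu+C_\delta n.\tag{11}$$

*Step 4: summation.* Let $f_{w'}$ be the function associated with $(W,w')$. By (8),

$$\Sigma\le e^m\sum_{w'}e^{-m\int\log f_{w'}\,d\nu}\prod_{i=1}^mf_{w'}(V_i)\,e^{-S_{W,w'}(V_i)^2/2a^2}.$$

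The estimates (10) and (11) do not involve $V$. They bound the expectation over $V$ of the right-hand side by

$$e^{C_\delta n}L^{(1-\Psi(\lambda)+3\delta)Dn}\prod_{j=1}^n\sum_{x\in\mathcal W}\max\{1,L|W_j-x|/r\}^{-D}.$$

Each inner sum is at most $C\log L$, because $\mathcal W$ is $r/L$-separated in dimension $D$. Markov's inequality, at the cost of a factor $e^n$, completes the proof. ∎

### 4.3 The entropy of a filter

Adding the contributions of all scales matches Lemma 4.1.

**Theorem 4.6.** *If $m/(2Dn)\to\lambda\in(0,\infty)$, then*

$$H(N\mid V)=\big(\Psi(\lambda)+o(1)\big)(D-1)\,n\log n.$$

*Proof.* Lemma 4.1 gives the upper bound. For the lower bound, fix $\delta$ and $L$. Let $r_k=n^{-1/D-\delta}L^{-k}$, for $0\le k<T$, be all the scales of this form that satisfy (3). Then

$$T=(1-1/D-2\delta)\frac{\log n}{\log L}+O(1).$$

Let $\mathcal W_k$ be a digit set at scale $r_k$. For $x$ near $x_\circ$, let $g(x)$ be the plane rotation taking $x_\circ$ to $x$, so that $\|g(x)-\mathrm{Id}\|=|x-x_\circ|$.

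Choose $R_j^{(T)}$ uniformly among the rotations that send $x_\circ$ to $X_j$. Its Haar density is $R\mapsto p(Rx_\circ)$. Draw independent uniform digits $W_j^{(k)}\in\mathcal W_k$ and define, backwards,

$$R_j^{(k)}=R_j^{(k+1)}g(W_j^{(k)})^{-1}.$$

Given the digits, $R_j^{(k)}$ is a right translate of $R_j^{(T)}$ by a rotation within $2r_0$ of the identity. Its density is thus at most $M$. By continuity of translation in $L^1$, the law of $R_j^{(k)}x_\circ$ tends to $\mu$ in total variation, uniformly in $k$. So section 4.2 applies at every level.

Given $V$, the sequence $N,R^{(T)},\dots,R^{(0)}$ is a Markov chain. Given $R^{(k)}$, the variables $R^{(k+1)}$ and $W^{(k)}$ determine each other. Therefore

$$H(N\mid V)\ge I(N;R^{(T)}\mid V)-I(N;R^{(0)}\mid V)=\sum_{k<T}I(N;W^{(k)}\mid R^{(k)},V).\tag{12}$$

Fix $k$ and drop it from the notation. The conditional density of $R_j$ given $W_j$ is at most $M$, so $I(W_j;R_j)\le\log M$. Hence

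$$H(W\mid R,V)\ge n(D\log L-C).\tag{13}$$

Put $F(w)=\sum_j\mathbf h(R_jw_j)$, $b=\mathbb E[N-F(W)\mid V]$ and $\Xi=N-b-F(W)$. Given $V$, each coordinate of $\Xi$ is a centred sum of $n$ independent terms. Since $|X_j-R_jW_j|\le2r/L$, (F1) gives $\mathbb E|\Xi|^2\le Cma^2$.

Consider the distribution on $\mathcal W^n$ that gives $w'$ a weight proportional to $\exp(-|N-b-F(w')|^2/a^2)$. It is a function of $(N,R,V)$, so its expected logarithmic loss at $W$ is at least $H(W\mid N,R,V)$. The $i$-th coordinate of $N-b-F(w')$ is $\Xi_i+S_{W,w'}(V_i)$. Using $|x+y|^2\ge|y|^2/2-|x|^2$, we obtain

$$H(W\mid N,R,V)\le2\,\mathbb E|\Xi|^2/a^2+\mathbb E\log\Sigma.$$

By Lemma 4.5 and (13), every term of (12) is at least

$$n\big[(\Psi(\lambda)-3\delta)D\log L-\log\log L-C_\delta\big].$$

Sum over $k$ and divide by $n\log n$. Let $n\to\infty$, then $L\to\infty$, and finally $\delta\to0$. ∎

### 4.4 The exposed points

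The entropy does not say directly how information is shared among the points. The last result shows that, on the logarithmic scale, a typical point is either fully exposed or hidden. By symmetry, each probability below is also an expected fraction of the training set.

**Theorem 4.7.** *Suppose that $\Psi$ is differentiable at $\lambda$. Write $\kappa=\kappa(\lambda)$ and fix $\varepsilon>0$.*

*(a) From $(N,V)$ one can compute a list of at most $n^{1+\varepsilon}$ points such that, with probability at least $\kappa-o(1)$, one of them has the same hash as $X_1$ and lies within $C\log n/n$ of $X_1$.*

*(b) Every set $E$ determined measurably by $(N,V)$, with $\mu(E)\le n^{-\varepsilon}$, satisfies $\Pr[X_1\in E]\le\kappa+o(1)$. In particular, every list of at most $n^{D-\varepsilon}$ hashes computed from $(N,V)$ contains $\mathbf h(X_1)$ with probability at most $\kappa+o(1)$.*

*Proof.* For a hash $z$, put $\mu_z=\Pr[\mathbf h(X_1)=z\mid V]$ and $\pi_z=\Pr[\mathbf h(X_1)=z\mid N,V]$. The posterior density of $X_1$ with respect to $\mu$ is $\pi(x)=\pi_{\mathbf h(x)}/\mu_{\mathbf h(x)}$. Let $\iota=\log\pi(X_1)$. We show that $\iota/\Lambda$ converges in law to a Bernoulli variable of mean $\kappa$.

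*The mean.* Let $H_k$ be the value of $H(N\mid V)$ for $k$ points and the same $m$. Then $\mathbb E\iota=I(X_1;N\mid V)=H_n-H_{n-1}$. By data processing, these increments do not increase with the number of points. Theorem 4.6 gives $H_{\lfloor sn\rfloor}/(n\Lambda)\to s\Psi(\lambda/s)$ for every $s>0$. Comparing difference quotients on both sides of $s=1$ yields

$$\mathbb E\iota/\Lambda\to\kappa.\tag{14}$$

*The range.* Let $n_z$ be the number of training points with hash $z$. By symmetry, $\pi_z=\mathbb E[n_z/n\mid N,V]$. Jensen's inequality and (F2) give

$$\mathbb Ee^\iota\le\mathbb E\sum_{z:\mu_z>0}\frac{(n_z/n)^2}{\mu_z}\le1+\frac{Cm^D}n\le Ce^\Lambda.$$

Also $\mathbb Ee^{-\iota}\le1$. Therefore

$$\mathbb E(-\iota)_++\mathbb E(\iota-\Lambda)_+=O(1).\tag{15}$$

*The hidden points.* Fix a small $s>0$, and put $\lambda'=\lambda/(1-s)$ and $k=\lfloor sn\rfloor$. Choose a closed $Z$ with

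$$\lambda'\nu(\Gamma(Z))+1-\mu(Z)\le\Psi(\lambda')+s^2.$$

The line $y\mapsto y\,\nu(\Gamma(Z))+1-\mu(Z)$ lies above $\Psi$. Any limit of these lines as $s\to0$ is the tangent at $\lambda$. Hence $1-\mu(Z)\to\kappa$.

Let $Y$ be as in Lemma 4.1. The points are independent given $(Y,V)$, so

$$k\,I(X_1;N\mid Y,V)\le H(N\mid Y,V)-H(N\mid X_1,\dots,X_k,Y,V).$$

The first term is bounded by (1). The second is $H(N\mid Y,V)$ for a sample of size $n-k$. By (2) and Theorem 4.6, it is at least

$$(n-k)\Lambda\big(\Psi(\lambda')-1+\mu(Z)-o(1)\big)\ge n\Lambda\big(\lambda\nu(\Gamma(Z))-s^2-o(1)\big).$$

Thus $I(X_1;N\mid Y,V)\le(s+o(1))\Lambda$. Since $Y_2,\dots,Y_n$ are independent of $(X_1,V)$, the same bound holds for

$$I(X_1;N\mid Y_1,V)=\mathbb E\Big[\mathbf 1\{X_1\in Z\}\log\frac{\pi(X_1)\,\mu(Z)}{\Pr[X_1\in Z\mid N,V]}\Big]\ge\mathbb E\big[\iota\,\mathbf 1\{X_1\in Z\}\big]-1.$$

By (15) and Markov's inequality, for every $\alpha>0$,

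$$\Pr[X_1\in Z,\ \iota>\alpha\Lambda]\le s/\alpha+o(1).\tag{16}$$

Letting $s\to0$ gives

$$\limsup_n\Pr[\iota>\alpha\Lambda]\le\kappa.\tag{17}$$

*The exposed points.* For $0<\alpha<1-\beta<1$,

$$\iota/\Lambda\le\alpha+(1-\beta)\mathbf 1\{\iota>\alpha\Lambda\}+\beta\,\mathbf 1\{\iota>(1-\beta)\Lambda\}+(\iota/\Lambda-1)_+.$$

Take expectations, use (14), (15) and (17), and let $\alpha\to0$. This gives

$$\liminf_n\Pr[\iota>(1-\beta)\Lambda]\ge\kappa.\tag{18}$$

*The size of the cells.* The ratio $\int|\psi_{x,x'}|\,d\nu/|x-x'|$ is a continuous positive function of $|x-x'|\in(0,2]$. It has a positive limit at zero by Step 2 of Lemma 4.4, so it is bounded below. The sets of caps that separate two points form a class of finite VC dimension. By the $\varepsilon$-net theorem [23], with probability $1-o(1)$ every such set of measure at least $C\log m/m$ contains some $V_i$. Points with equal hashes are then within $C\log n/n$ of each other.

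*Conclusion.* For (a), list one point for each hash $z$ with $\pi_z\ge n^{-1-\varepsilon}$. By (F2), $\mu_{\mathbf h(X_1)}\ge n^{-D-\varepsilon/2}$ with probability $1-o(1)$. By (18), $e^\iota\ge n^{D-1-\varepsilon/2}$ with probability at least $\kappa-o(1)$. When both hold, the hash of $X_1$ is listed.

For (b),

$$\Pr[X_1\in E]\le\Pr\big[\iota>\tfrac\varepsilon2\log n\big]+n^{\varepsilon/2}\,\mathbb E\mu(E)\le\kappa+o(1),$$

by (17). With probability $1-o(1)$, the cells of any $n^{D-\varepsilon}$ hashes have total measure at most $n^{-\varepsilon/2}$, which gives the last assertion. ∎

Letting $\varepsilon$ tend to zero slowly in (a) gives a list of length $n^{1+o(1)}$. When $\kappa>0$ this exponent is optimal, since almost all training points have distinct hashes. By (16) and (18), the hidden points are, up to arbitrarily small mass, those in the nearly optimal set $Z$.

## 5 Examples

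A uniform point on the boundary of a random cap is uniform on $\mathbb S$. Hence $\nu(\Gamma(Z))\ge\sigma(Z)$. Together with the choices $Z=\mathbb S$ and $Z=\emptyset$, this gives

$$\int\min\{\lambda,p\}\,d\sigma\le\Psi(\lambda)\le\min\{\lambda,1\}.\tag{19}$$

### 5.1 Results on Uniform Data

**Corollary 5.1.** *If $p_0\le p\le M$, then $\kappa(\lambda)=0$ for $\lambda<p_0$ and $\kappa(\lambda)=1$ for $\lambda>M$. For uniform data and every $\tau$, the exposed fraction jumps from $0$ to $1$ at $m=2(d-1)n$.*

*Proof.* By (19), $\Psi(\lambda)=\lambda$ in the first range and $\Psi(\lambda)=1$ in the second. ∎

This includes SimHash. Its expected counts are the same for all centrally symmetric densities, which is the obstruction behind [1, Claim 4.2]. Its realised counts nevertheless expose a uniform sample at the same length as those of a sparse hash.

### 5.2 Results on Small Caps

**Corollary 5.2.** *Let all caps have height $t$, and suppose that $\sigma\{p=\lambda\}=0$. As $t\to1$, we have $\kappa(\lambda)\to\mu\{p<\lambda\}$.*

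*Proof.* The centre of a cap in $\Gamma(Z)$ is within $\sqrt{2-2t}$ of $Z$, so $\nu(\Gamma(Z))\to\sigma(Z)$ for closed $Z$. For any $y>0$, approximate $\{p>y\}$ from inside by closed sets. With (19), this gives $\Psi(y)\to\int\min\{y,p\}\,d\sigma$. The limit is differentiable at $\lambda$, with derivative $\sigma\{p>\lambda\}$. By concavity, the derivatives converge there as well. ∎

Thus, for small caps, the hidden region is approximately the set where the density exceeds $m/(2(d-1)n)$.

## 6 Conclusions

We determined the entropy of a filter built on random caps and the fraction of the training set that it exposes. For uniform data, summation conceals the points up to two counts per coordinate and no further. For other distributions, the answer is a minimum cut between the data and the boundaries of the caps.

On the theoretical side, we have not removed the factor $n^{o(1)}$ from the length of the list. It is also open whether the list can be found in polynomial time, and what happens when the dimension grows with $n$.

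On the practical side, "hidden" has only the meaning of Theorem 4.7(b). It does not exclude a membership test with constant advantage, so a short filter is no substitute for differential privacy.
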